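\documentclass[letterpaper, 10pt, twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{\bf On the continuity of the value function:\\ a short proof by a tail bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reinforcement learning and optimal control, one wants to know how far the values of two nearby states can differ. Harder and Peitz answered this with a closed-form bound on the value function's modulus of continuity. We derive their bound, with the same assumptions and constants, from one observation: at a random time drawn from the discount weights, the expected distance of two trajectories obeys a power-law tail bound. The proof does not split the time axis, has no parameter to optimize, and covers continuous and discrete time at once. It also shortens the proofs of H\"older continuity and sharpness.
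\end{abstract}

\section{Introduction}

An agent that follows a fixed policy turns its environment into a dynamical system, and the value of a state is the discounted reward collected along the trajectory that starts there. For a deterministic map $\Phi$, a reward function $r$ and a discount factor $\gamma\in(0,1)$, this is
\[
  v(x)=\sum_{n=0}^\infty\gamma^n r(\Phi^n(x)).
\]
Smoothness of $\Phi$ and $r$ does not carry over to $v$, which may be nowhere differentiable \cite{YH}. Its continuity, however, can be quantified. Suppose that distances grow at most by a factor $L>1$ per unit of time and never exceed $D$. The relevant exponent is then
\begin{equation}\label{eq:beta}
  \beta=\frac{\ln(1/\gamma)}{\ln L},
  \quad\text{so that}\quad \gamma L^\beta=1.
\end{equation}
In words, discounting exactly offsets the worst-case growth of the $\beta$-th power of the distance. Our proof rests on this identity.

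H\"older continuity of $v$ goes back at least to \cite{BCD} in continuous time and to \cite{BS} in discrete time. For Lipschitz Markov decision processes, \cite{MMR} obtains all exponents strictly below $\min\{1,\beta\}$. The exponent $\beta<1$ itself is reached in \cite{WHG} by cutting the series into three parts. More recently, \cite{GYK} uses moduli given by discounted time integrals in robust control.

The result that we reprove is the closed-form bound of Harder and Peitz \cite[Theorems 1 and 2]{HP}, whose proof is the only one we know for the full statement. After two applications of Jensen's inequality, they cut the time axis at a point $\delta$, optimize $\delta$, and convert the resulting exponential integrals into powers of the initial distance. For discrete time, they construct an auxiliary continuous-time system, verify the assumptions for it, and compare the two value functions. We replace these steps with one application of Jensen's inequality and one tail bound.

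The tools are classical. Reading the discount as a random horizon is standard, see \cite[Section 5.3]{Put}. That exponential growth, observed at an exponential time, produces a power law is the mechanism described by Reed and Hughes \cite{RH}. Integrating such a tail bound is the usual argument for weak $L^p$ spaces, as in Kolmogorov's inequality, see \cite[Section 1.1]{Gra}. Our contribution is to notice that together they give exactly the bound of \cite{HP} in both time domains. No result of these works is assumed below.

\subsubsection*{Organization}
Section~\ref{sec:def} recalls the setting. Section~\ref{sec:cont} proves the bound and deduces H\"older and Lipschitz continuity. In Section~\ref{sec:sharp}, sharpness is read off from the same proof.

\section{Definitions}\label{sec:def}

Our assumptions are those of \cite{HP}. Let $(\Omega,\mathcal F,P)$ be a probability space, and let $(S,d)$ be a metric space of diameter at most $D<\infty$, equipped with a $\sigma$-algebra. As there, the functions that we integrate are understood to be measurable. Time ranges over $T=\R_{\geq0}$ or $T=\N_0$, and $\int_T\cdots\,dt$ denotes a sum in the second case. The total discount weight is
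\[
  Z=\int_T\gamma^t\,dt=
  \begin{cases}
    1/\ln(1/\gamma) & T=\R_{\geq0},\\
    1/(1-\gamma) & T=\N_0.
  \end{cases}
\]

\begin{definition}
A random system is a measurable map $\Phi:T\times S\times\Omega\to S$, and $\Phi_t(x)$ denotes the random variable $\Phi(t,x,\cdot)$. The system is Lipschitz continuous in expectation (LE-continuous) with constant $L$ if, for all $t\in T$ and $x,x'\in S$,
\[
  \E[d(\Phi_t(x),\Phi_t(x'))]\leq L^t d(x,x').
\]
\end{definition}

\begin{setting}\label{set}
The random system $\Phi$ is LE-continuous with constant $L$, and $\gamma\in(0,1)$. The reward $r:S\to\R$ satisfies $|r(x)-r(x')|\leq R(d(x,x'))$ for all $x,x'\in S$, where $R$ is concave and nondecreasing with $R(0)=0$. The value function is
\[
  v(x)=\int_T\gamma^t\,\E[r(\Phi_t(x))]\,dt.
\]
\end{setting}

No Markov property is required. Since $r$ varies by at most $R(D)$, it is bounded, so $v$ is finite and Fubini's theorem applies throughout.

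\section{Continuity of the value function}\label{sec:cont}

The following statement is Theorem 1 of \cite{HP} when $T=\R_{\geq0}$, and Theorem 2 of \cite{HP} when $T=\N_0$.

\begin{theorem}[see \cite{HP}]\label{thm}
In Setting~\ref{set} with $L>1$, let $\beta$ be given by \eqref{eq:beta}. Put $K(0)=0$ and, for $0<d_0\leq D$,
\[
  K(d_0)=
  \begin{dcases}
    \frac{D^{1-\beta}d_0^\beta\ln L+d_0\ln\gamma}{\ln(\gamma L)} & L\neq1/\gamma,\\
    (\ln(D/d_0)+1)\,d_0 & L=1/\gamma.
  \end{dcases}
\]
Then, for all $x,x'\in S$,
\[
  |v(x)-v(x')|\leq Z\,R\big(K(d(x,x'))\big).
\]
\end{theorem}

\begin{proof}
Let $\tau$ be a random time with density $\gamma^t/Z$ on $T$, independent of $\Phi$, so that $v(x)=Z\,\E[r(\Phi_\tau(x))]$. For real $t\geq0$, the probability $P(\tau\geq t)$ is $\gamma^t$ or $\gamma^{\lceil t\rceil}$, depending on $T$, and thus at most $\gamma^t$. In other words,
\begin{equation}\label{eq:unif}
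  P(\gamma^\tau\leq u)\leq u,\quad\forall u\in[0,1].
\end{equation}
Write $d_0=d(x,x')$, $m(t)=\E[d(\Phi_t(x),\Phi_t(x'))]$ and $M=m(\tau)\in[0,D]$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\begin{aligned}
  |v(x)-v(x')|&\leq Z\,\E\big[R\big(d(\Phi_\tau(x),\Phi_\tau(x'))\big)\big]\\
  &\leq Z\,R(\E[M]).
\end{aligned}
\end{equation}
From $M\leq L^\tau d_0$ and $\gamma L^\beta=1$ we get $\gamma^\tau M^\beta\leq d_0^\beta$. Hence, by \eqref{eq:unif}, every $s>d_0$ satisfies
\begin{equation}\label{eq:tail}
  P(M>s)\leq P\big(\gamma^\tau\leq(d_0/s)^\beta\big)\leq(d_0/s)^\beta,
\end{equation}
and therefore
\begin{equation}\label{eq:mean}
  \E[M]=\int_0^D\!P(M>s)\,ds\leq d_0+\int_{d_0}^D\!\Big(\frac{d_0}{s}\Big)^{\beta}ds.
\end{equation}
The right-hand side is $K(d_0)$. Indeed, it vanishes for $d_0=0$. Otherwise it equals $d_0+d_0\ln(D/d_0)$ if $\beta=1$, and $(D^{1-\beta}d_0^\beta-\beta d_0)/(1-\beta)$ if $\beta\neq1$, which is the stated fraction after multiplying numerator and denominator by $\ln L$. As $R$ is nondecreasing, the claim follows from \eqref{eq:jensen}.
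\end{proof}

\begin{remark}
In continuous time, both this proof and the one in \cite{HP} arrive at the mean of $\min\{D,L^\tau d_0\}$. When integrating over time, one has to find the moment at which the two terms of the minimum cross and substitute it back. When integrating over the distance $s$, the diameter is just the upper limit. Moreover, the distribution of $\tau$ enters the tail bound only through \eqref{eq:unif}, which is why discrete time needs no reduction.
\end{remark}

\subsection{H\"older and Lipschitz continuity}

The right-hand side of \eqref{eq:mean} expresses $K$ by one formula for all $L>1$:
\begin{equation}\label{eq:K}
  K(d_0)=\int_0^D\min\{1,(d_0/s)^\beta\}\,ds.
\end{equation}
In particular, $K$ is nondecreasing on $[0,D]$. The formula also lets us treat $L=1/\gamma$ and $L>1/\gamma$ together.

\begin{corollary}\label{cor}
In Setting~\ref{set} with $L>1$ and $R(s)=Cs$, every $\alpha\in(0,1)$ with $\alpha\leq\beta$ satisfies
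\[
  |v(x)-v(x')|\leq\frac{CZD^{1-\alpha}}{1-\alpha}\,d(x,x')^\alpha,
  \quad\forall x,x'\in S.
\]
\end{corollary}

\begin{proof}
For $y\geq0$ we have $\min\{1,y^\beta\}\leq y^\alpha$. By \eqref{eq:K},
\[
  K(d_0)\leq\int_0^D(d_0/s)^\alpha\,ds=\frac{D^{1-\alpha}d_0^\alpha}{1-\alpha}.
\]
Insert this into Theorem~\ref{thm}.
\end{proof}

For Lipschitz rewards, we thus recover the three known regimes:
\begin{itemize}
  \item If $L>1/\gamma$, then $\beta<1$, and $\alpha=\beta$ gives the exponent and the constant of \cite[Corollary 3]{HP}.
  \item If $L=1/\gamma$, then every $\alpha\in(0,1)$ is admissible, as in \cite[Corollary 2]{HP}, though with a different constant.
  \item If $L<1/\gamma$, no tail bound is needed. Inserting $M\leq L^\tau d_0$ into \eqref{eq:jensen} gives the Lipschitz constant $C\int_T(\gamma L)^t\,dt$. This is the usual argument, see \cite[Corollary 1]{HP}.
\end{itemize}

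\section{Sharpness}\label{sec:sharp}

For linear rewards in continuous time, the bound is attained by the clipped linear system of \cite[Proposition 3]{HP}. Discrete-time versions of this system appear in \cite{MMR,WHG}. The verification in \cite{HP} examines the signs of $K'$ and $K''$. Here it suffices to see that the tail bound \eqref{eq:tail} is exact for $s<D$.

\begin{proposition}[see \cite{HP}]
Let $T=\R_{\geq0}$, $L>1$ and $C\geq0$. On $S=[0,D]$ with the Euclidean metric, take $\Phi_t(x)=\min\{D,L^tx\}$ and $r(x)=Cx$. Then Setting~\ref{set} holds with $R(s)=Cs$, and for all $d_0\in[0,D]$,
\[
  \sup_{|x-x'|\leq d_0}|v(x)-v(x')|=Z\,R(K(d_0)).
\]
\end{proposition}

\begin{proof}
Clipping at $D$ does not increase distances, so $\Phi$ is LE-continuous with constant $L$. Theorem~\ref{thm} and the monotonicity of $K$ give ``$\leq$''.

For the converse, take $x=d_0$ and $x'=0$. Then $M=\min\{D,L^\tau d_0\}$ and $v(d_0)-v(0)=CZ\,\E[M]$. For $0<s<D$, we have $M>s$ if and only if $\gamma^\tau<(d_0/s)^\beta$. In continuous time, $\gamma^\tau$ is uniformly distributed on $(0,1]$, so this event has probability $\min\{1,(d_0/s)^\beta\}$. By \eqref{eq:K}, $\E[M]=K(d_0)$.
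\end{proof}

\section{Conclusion}

We gave a short proof of the continuity bound of Harder and Peitz for random systems and concave reward moduli, in continuous and discrete time. At a random horizon, the expected distance of two trajectories that start $d_0$ apart exceeds $s$ with probability at most $\min\{1,(d_0/s)^\beta\}$, and the function $K$ is the integral of this tail bound. The H\"older exponent, the logarithm at $L=1/\gamma$ and the sharpness for linear rewards all follow from that integral.

\begin{thebibliography}{10}\small

\bibitem{BCD} M.~Bardi and I.~Capuzzo-Dolcetta. \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}. Birkh\"auser, 1997.

\bibitem{BS} A.~Bernstein and N.~Shimkin. Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. \emph{Machine Learning}, 81(3):359--397, 2010.

\bibitem{GYK} M.~Gim, H.~J. Yang, and Y.~Kim. Continuous-time Wasserstein distributionally robust control: Limits, duality, and stability. arXiv:2610.32080, 2026.

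\bibitem{Gra} L.~Grafakos. \emph{Classical Fourier Analysis}. Springer, third edition, 2014.

\bibitem{HP} H.~Harder and S.~Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.

\bibitem{MMR} D.~Maran, A.~M. Metelli, and M.~Restelli. Tight performance guarantees of imitator policies with continuous actions. arXiv:2212.03922, 2022.

\bibitem{Put} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{RH} W.~J. Reed and B.~D. Hughes. From gene families and genera to incomes and internet file sizes: Why power laws are so common in nature. \emph{Physical Review E}, 66:067103, 2002.

\bibitem{WHG} T.~Wang, S.~Herbert, and S.~Gao. Fractal landscapes in policy optimization. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2310.15418.

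\bibitem{YH} M.~Yamaguti and M.~Hata. Weierstrass's function and chaos. \emph{Hokkaido Mathematical Journal}, 12(3), 1983.

\end{thebibliography}

\end{document}
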